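\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Dv}{\mathbf{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Sample Complexity of Stochastic Cubic Newton for Gradient-Dominated Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masiha, Salehkaleybar, He, Kiyavash and Thiran bounded the sample complexity of Stochastic Cubic Regularized Newton (SCRN) under gradient dominance with exponent $\alpha$ by $\mathcal{O}(\epsilon^{-7/(2\alpha)+1})$ for $1\le\alpha<3/2$ and by $\tilde{\mathcal{O}}(\epsilon^{-2/\alpha})$ for $3/2\le\alpha\le2$. We give a short proof under the original hypotheses. It compares each step with the estimation error actually made in that step. A long step makes the same kind of progress as the noiseless method, and a short step ends at the noise level. We also show that for $\alpha<3/2$ the original hypotheses admit only constant functions. For that range we therefore prove a second theorem, with the same total complexity and the same noise assumptions, in which gradient dominance is required only at the iterates and up to an additive error.
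\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{\xv\in\R^d}F(\xv):=\E_\xi[f(\xv,\xi)],
\end{equation}
where $F$ may be non-convex and is accessible only through samples of $\nabla f(\xv,\xi)$ and $\nabla^2f(\xv,\xi)$. Global minimization becomes tractable when $F$ is gradient dominated, meaning that its optimality gap is at most a multiple of $\|\nabla F\|^\alpha$ for some $\alpha\in[1,2]$.

Under this condition, stochastic gradient descent reaches accuracy $\epsilon$ with $\mathcal{O}(\epsilon^{-4/\alpha+1})$ samples \cite{fontaine}. Masiha et al.\ \cite[Theorems 1 and 2]{masiha} obtained a better exponent for every $\alpha<2$ with SCRN, the mini-batch version of the method of Nesterov and Polyak \cite{nesterov}. Their analysis in expectation uses Young's inequality to separate the estimation errors from the step length. This produces a perturbed nonlinear recursion, which is solved with a shift and a potential function. Their analysis in high probability derives the one-step bounds again and follows the method up to a stopping time. We ask how much of this work is needed.

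Our contributions are the following.
\begin{itemize}
\item We prove both theorems (Theorems \ref{thm:exp} and \ref{thm:hp} below; see Table \ref{tab}). Everything we use about the algorithm is in one deterministic alternative, Lemma \ref{lem:step}, which holds for every $\alpha$ and for errors of any size. It needs no splitting of the errors, and the rates follow from it without a potential function or a stopping time.
\item For $\alpha<3/2$, we show that a Lipschitz Hessian and gradient dominance on all of $\R^d$ force $F$ to be constant (Lemma \ref{lem:const}). This settles that part of the original statement in a few lines.
\item We also prove the bound $\mathcal{O}(\epsilon^{-7/(2\alpha)+1})$ without this degeneracy, assuming only weak gradient dominance at the iterates (Theorem \ref{thm:weak}). The extra step is one use of Jensen's inequality. If the Hessian noise has no third moment, this theorem uses a larger Hessian batch, which does not affect the order of the total. At $\alpha=1$ we show that some increase is necessary (Proposition \ref{prop:example}).
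\end{itemize}
Apart from Taylor's formula and elementary inequalities, we quote only two standard bounds for sums of independent random matrices.

\begin{table}[t]
\centering
\caption{Dependence on $\epsilon$ in Theorems \ref{thm:exp} and \ref{thm:hp}, which is the same as in \cite{masiha}. Each iteration uses on the order of $\epsilon^{-2/\alpha}$ gradients and $\epsilon^{-1/\alpha}$ Hessians, with a logarithmic factor in the last row.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
$\alpha$ & Iterations $N(\epsilon)$ & Total samples & Guarantee\\
\midrule
$[1,3/2)$ & $\epsilon^{1-3/(2\alpha)}$ & $\mathcal{O}(\epsilon^{-7/(2\alpha)+1})$ & expectation\\
$3/2$ & $\log(1/\epsilon)$ & $\mathcal{O}(\epsilon^{-4/3}\log(1/\epsilon))$ & expectation\\
$(3/2,2]$ & $\log\log(1/\epsilon)$ & $\tilde{\mathcal{O}}(\epsilon^{-2/\alpha})$ & high probability\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

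\textbf{Gradient dominance:}
The case $\alpha=2$ is due to Polyak \cite{polyak}. A version with $\alpha=1$ and an additive error arises in policy optimization \cite{yuan}. Masiha, Kiyavash and Thiran \cite[Theorem 2.1]{masiha26} used the ascending gradient flow to show that a function with Lipschitz \emph{gradient} is constant if it is globally gradient dominated with $\alpha<2$. Lemma \ref{lem:const} is the counterpart for a Lipschitz Hessian, where the threshold is $3/2$. Its proof uses the penalization behind Ekeland's variational principle \cite{ekeland}.

\medskip\noindent
\textbf{Analyses of cubic regularization:}
The two estimates in the proof of Lemma \ref{lem:step} are inexact forms of those in \cite{nesterov}, and they also appear in \cite{masiha}. The three regimes of the noiseless method are described in \cite{nesterov,zhou}. The rates in Lemma \ref{lem:seq} are thus known, and counting iterations by dyadic levels is a standard device. Long and short steps are distinguished by Tripuraneni et al.\ \cite{tripuraneni} and in the high-probability proof of \cite{masiha}, with a threshold fixed by $\epsilon$. We let the realized error set the threshold, so that the distinction holds on every sample path and can be averaged.

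The closest later analysis that we know is by Chayti, Jaggi and Doikov \cite{chayti}, who treat gradient dominance within a general framework for stochastic cubic methods. Their one-step bound has additive errors, and they assume a third moment of the Hessian noise, whereas \cite{masiha} assumes a moment of order $2\alpha$. Tan et al.\ \cite{tan} obtain the rates of Table \ref{tab} for a different second-order method, assuming also that the sample gradients are Lipschitz.

\subsection{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm, $\preceq$ for the semidefinite order, and $u_+$ for $\max\{u,0\}$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on the parameters $\alpha,\tau_F,L_2,M$ introduced below. In the theorems, $K$ is a sufficiently large constant depending only on these parameters, and $K_0$ may also depend on an upper bound for the initial gap. Throughout, $0<\epsilon\le1/16$, so that $\log\log(1/\epsilon)\ge1$.

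\section{Setup}

We suppose that the minimum $F^*$ in \eqref{eq:problem} is attained.

\begin{assumption}\label{as:lip}
For all $\xv,\yv\in\R^d$, $\|\nabla^2F(\xv)-\nabla^2F(\yv)\|\le L_2\|\xv-\yv\|$.
\end{assumption}

Taylor's formula then gives \cite[Lemma 1]{nesterov}
\begin{gather}
\|\nabla F(\xv+\Dv)-\nabla F(\xv)-\nabla^2F(\xv)\Dv\|\le\tfrac{L_2}{2}\|\Dv\|^2,\label{eq:t1}\\
F(\xv+\Dv)\le F(\xv)+\langle\nabla F(\xv),\Dv\rangle+\tfrac12\langle\Dv,\nabla^2F(\xv)\Dv\rangle+\tfrac{L_2}{6}\|\Dv\|^3.\label{eq:t2}
\end{gather}

Algorithm \ref{alg} states the method. Each batch consists of i.i.d.\ samples that are independent of the past, and the two batches of one iteration may overlap. The step is any measurably chosen global minimizer of the model. We allow every $M>2L_2/3$, which includes the range $3M>2L_2+8$ needed in \cite{masiha}.

\begin{algorithm}[h]
\caption{SCRN}\label{alg}
\textbf{Input:} $\xv_0\in\R^d$, penalty $M>2L_2/3$, positive integers $n_1,n_2,T$
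\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State $\gv_t\gets\frac1{n_1}\sum_{i=1}^{n_1}\nabla f(\xv_t,\xi_{t,i})$ and $\Hv_t\gets\frac1{n_2}\sum_{i=1}^{n_2}\nabla^2f(\xv_t,\xi'_{t,i})$
\State $\Dv_t\gets$ a minimizer of $m_t(\Dv):=\langle\gv_t,\Dv\rangle+\frac12\langle\Dv,\Hv_t\Dv\rangle+\frac M6\|\Dv\|^3$
\State $\xv_{t+1}\gets\xv_t+\Dv_t$
\EndFor
\State \Return $\xv_T$
\end{algorithmic}
\end{algorithm}

The total sample complexity of a run is $T(n_1+n_2)$. We denote the gap and the two estimation errors by
\[
h_t:=F(\xv_t)-F^*,\qquad a_t:=\|\gv_t-\nabla F(\xv_t)\|,\qquad b_t:=\|\Hv_t-\nabla^2F(\xv_t)\|.
\]

\section{SCRN under gradient dominance}\label{sec:main}

\begin{assumption}\label{as:gd}
There are $\tau_F>0$ and $\alpha\in[1,2]$ with $F(\xv)-F^*\le\tau_F\|\nabla F(\xv)\|^\alpha$ for all $\xv\in\R^d$.
\end{assumption}

Fix the constants
\[
p:=\frac3{2\alpha},\qquad\kappa:=\frac{3M-2L_2}{24},\qquad A:=\tau_F(2M)^\alpha,\qquad c:=\kappa A^{-p}.
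\]
We express the error of iteration $t$ as a length $\rho_t$ and as a function value $Z_t$:
\begin{equation}\label{eq:Z}
\rho_t:=\max\bigl\{\sqrt{2a_t/\kappa},\ b_t/\kappa\bigr\},\qquad Z_t:=A\rho_t^{2\alpha}\lesssim a_t^\alpha+b_t^{2\alpha}.
\end{equation}
The two cases of the next lemma correspond to long steps, $\|\Dv_t\|\ge\rho_t$, and short steps, $\|\Dv_t\|<\rho_t$.

\begin{lemma}\label{lem:step}
Under Assumptions \ref{as:lip} and \ref{as:gd}, for any values of $\gv_t$ and $\Hv_t$, at least one of the following holds:
\begin{align}
&h_{t+1}+c\,h_{t+1}^p\le h_t,\tag{L}\label{eq:L}\\
&h_{t+1}\le\min\{Z_t,\ h_t+cZ_t^p\}.\tag{S}\label{eq:S}
\end{align}
\end{lemma}

The second bound in \eqref{eq:S} is used only in Section \ref{sec:weak}. Read backwards in time, \eqref{eq:L} is an explicit growth inequality, and this gives the three iteration counts.

\begin{lemma}\label{lem:seq}
Let $c,p>0$ and $u_0,\dots,u_T\ge0$. Suppose that for each $t<T$, either $u_{t+1}\le\epsilon$ or $u_{t+1}+cu_{t+1}^p\le u_t$. Then $u_T\le\epsilon$ provided that $T\ge K_0N(\epsilon)$, where
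\[
N(\epsilon):=\begin{cases}\epsilon^{1-p},&p>1,\\ \log(1/\epsilon),&p=1,\\ \log\log(1/\epsilon),&p<1,\end{cases}
\]
and $K_0$ depends only on $c$, $p$ and an upper bound for $u_0$.
\end{lemma}

All proofs are in the appendix.

\subsection{The range $\alpha\in[1,3/2]$}\label{sec:exp}

\begin{assumption}[Moments of order $q$]\label{as:mom}
At every $\xv$, the sample gradient and sample Hessian are unbiased, and
\[
\E\|\nabla f(\xv,\xi)-\nabla F(\xv)\|^2\le\sigma_1^2,\qquad\E\|\nabla^2f(\xv,\xi)-\nabla^2F(\xv)\|^q\le\sigma_2^q.
\]
\end{assumption}

The assumption in \cite{masiha} is the case $q=2\alpha$, with $\sigma_2^{2\alpha}$ denoted there by $\sigma_{2,\alpha}^2$.

\begin{theorem}[{cf.\ \cite[Theorem 1]{masiha}}]\label{thm:exp}
Let $\alpha\in[1,3/2]$, and let Assumptions \ref{as:lip}, \ref{as:gd} and \ref{as:mom} hold with $q=2\alpha$. If
\[
n_1\ge K\sigma_1^2\epsilon^{-2/\alpha},\qquad n_2\ge K\sigma_2^2\log(2d)\,\epsilon^{-1/\alpha},\qquad T\ge K_0N(\epsilon),
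\]
then $\E F(\xv_T)-F^*\le\epsilon$.
\end{theorem}

For $\alpha=3/2$, Lemma \ref{lem:step} reduces the theorem to a geometric series. For $\alpha<3/2$, the hypotheses already imply the conclusion.

\begin{lemma}\label{lem:const}
If Assumptions \ref{as:lip} and \ref{as:gd} hold with $\alpha<3/2$, then $F$ is constant.
\end{lemma}

The threshold is exact, because $\|\xv\|^2+\|\xv\|^3$ satisfies both assumptions for every $\alpha\in[3/2,2]$. Section \ref{sec:weak} treats $\alpha<3/2$ without Lemma \ref{lem:const}.

\subsection{The range $\alpha\in(3/2,2]$}\label{sec:hp}

\begin{definition}
A centered symmetric random matrix $\Xv$ is \emph{$B$-Bernstein} if $\E\Xv^k\preceq\frac{k!}{2}B^{k-2}\,\E\Xv^2$ for all integers $k\ge3$. A centered random vector $\mathbf v$ is $B$-Bernstein if the matrix $\left[\begin{smallmatrix}0&\mathbf v^\top\\ \mathbf v&0\end{smallmatrix}\right]$, whose norm is $\|\mathbf v\|$, is $B$-Bernstein.
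\end{definition}

\begin{assumption}\label{as:bern}
There are $M_1,M_2>0$ such that, at every $\xv$, the vector $\nabla f(\xv,\xi)-\nabla F(\xv)$ is $M_1$-Bernstein and the matrix $\nabla^2f(\xv,\xi)-\nabla^2F(\xv)$ is $M_2$-Bernstein.
\end{assumption}

\begin{theorem}[{cf.\ \cite[Theorem 2]{masiha}}]\label{thm:hp}
Let Assumptions \ref{as:lip}--\ref{as:bern} hold with $q=2$. Let $\delta\in(0,1)$, $T\ge K_0N(\epsilon)$ and
\[
n_1\ge K\max\Bigl\{\frac{M_1}{\epsilon^{1/\alpha}},\frac{\sigma_1^2}{\epsilon^{2/\alpha}}\Bigr\}\log\frac{8dT}\delta,\qquad
n_2\ge K\max\Bigl\{\frac{M_2}{\epsilon^{1/(2\alpha)}},\frac{\sigma_2^2}{\epsilon^{1/\alpha}}\Bigr\}\log\frac{8dT}\delta.
\]
Then $F(\xv_T)-F^*\le\epsilon$ with probability at least $1-\delta$. In particular, $\mathcal{O}(\log\log(1/\epsilon))$ iterations suffice when $\alpha\in(3/2,2]$.
\end{theorem}

\begin{remark}
Our constant prefactors are not those of \cite{masiha}. In particular, the gradient batch in Theorem 1 of that paper is printed with $\sigma_1^{2/\alpha}$, while the error term $\sigma_1^\alpha n_1^{-\alpha/2}$ in its proof calls for $\sigma_1^2$, as here. The pseudocode in \cite{masiha} also tests whether $\|\Dv_t\|<\epsilon^{1/(2\alpha)}$, although its theorems are stated for $\xv_T$. Stopping at that test is safe: on the event used to prove Theorem \ref{thm:hp}, inequality \eqref{eq:gap} below shows that such a step gives $h_{t+1}\le\max\{1,A\}\epsilon$.
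\end{remark}

\section{SCRN under weak gradient dominance}\label{sec:weak}

In view of Lemma \ref{lem:const}, the range $\alpha<3/2$ calls for a weaker hypothesis.

\begin{assumption}\label{as:weak}
There are $\tau_F>0$ and $\epsilon'\ge0$ such that, almost surely, every iterate satisfies $F(\xv_t)-F^*\le\tau_F\|\nabla F(\xv_t)\|^\alpha+\epsilon'$.
\end{assumption}

Assumption \ref{as:gd} implies this with $\epsilon'=0$. For $\alpha=1$, it also covers the weak gradient dominance of \cite{yuan}, and convex objectives whose iterates stay in a fixed bounded set.

\begin{theorem}\label{thm:weak}
Let $\alpha\in[1,3/2]$ and $q\in[2\alpha,3]$, and let Assumptions \ref{as:lip}, \ref{as:mom} and \ref{as:weak} hold. If
\[
n_1\ge K\sigma_1^2\epsilon^{-2/\alpha},\qquad n_2\ge K\sigma_2^2\log(2d)\,\epsilon^{-3/(\alpha q)},\qquad T\ge K_0N(\epsilon),
\]
then $\E F(\xv_T)-F^*\le\epsilon+\epsilon'$.
\end{theorem}

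Since $3/(\alpha q)<2/\alpha$, the total sample complexity is that of Table \ref{tab} for every admissible $q$, including $q=2\alpha$. For $q=3$ the two batch sizes also agree with those of Theorem \ref{thm:exp}. With second moments alone, they cannot.

\begin{proposition}\label{prop:example}
Let $T=\Theta(\epsilon^{-1/2})$ and $n_2=\Theta(\epsilon^{-1})$, and let $n_1$ be arbitrary. For all small $\epsilon$ there is a one-dimensional problem with $F(x_0)=F^*$ and
\[
\E F(x_T)-F^*=\Omega(\epsilon^{7/8})
\]
that satisfies Assumptions \ref{as:lip}, \ref{as:mom} and \ref{as:weak} with $\alpha=\tau_F=1$, $q=2$, $\epsilon'=0$, and with $L_2,M,\sigma_1,\sigma_2$ independent of $\epsilon$.
\end{proposition}

\begin{remark}
No other result depends on Proposition \ref{prop:example}. It shows that a proof of Theorem \ref{thm:exp} at $\alpha=1$ has to use gradient dominance away from the iterates, as Lemma \ref{lem:const} does. The argument in \cite{masiha} uses it only at the iterates and has a corresponding gap. It applies Jensen's inequality to $(h_t-h_{t+1})^{2\alpha/3}$, although $h_t-h_{t+1}$ can be negative. In our proof, the steps that increase $F$ fall under \eqref{eq:S}.
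\end{remark}

\section{Conclusion}

Comparing the length of a cubic step with its own estimation error gives one alternative that serves both in expectation and in high probability. Together with a doubling count, it yields all the total sample complexities in Table \ref{tab}. The degeneracy of the global hypotheses is needed only to keep the smaller Hessian batch of \cite{masiha} when $\alpha<3/2$ and no third moment is assumed. We have not determined the smallest Hessian batch for which Theorem \ref{thm:weak} holds when $q<3$.

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:step} and \ref{lem:seq}}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $r:=\|\Dv_t\|$ and $R:=\max\{r,\rho_t\}$, so that $a_t\le\kappa R^2/2$ and $b_t\le\kappa R$. From $\nabla m_t(\Dv_t)=0$ we get $\gv_t+\Hv_t\Dv_t=-\frac M2r\Dv_t$, and from $m_t(\Dv_t)\le m_t(-\Dv_t)$ we get $\langle\gv_t,\Dv_t\rangle\le0$. Hence
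\[
\langle\gv_t,\Dv_t\rangle+\tfrac12\langle\Dv_t,\Hv_t\Dv_t\rangle=\tfrac12\langle\gv_t,\Dv_t\rangle-\tfrac M4r^3\le-\tfrac M4r^3.
\]
Since $\kappa\le M/8$, $L_2<3M/2$ and $\frac M4-\frac{L_2}6=2\kappa$, the bounds \eqref{eq:t1} and \eqref{eq:t2} give
\begin{align}
\|\nabla F(\xv_{t+1})\|&\le a_t+b_tr+\tfrac{M+L_2}2r^2\le2MR^2,\label{eq:grad}\\
F(\xv_{t+1})-F(\xv_t)&\le a_tr+\tfrac12b_tr^2-2\kappa r^3\le\kappa R^3-2\kappa r^3.\label{eq:desc}
\end{align}
Gradient dominance at $\xv_{t+1}$ turns \eqref{eq:grad} into
\begin{equation}\label{eq:gap}
h_{t+1}\le AR^{2\alpha},\qquad\text{or equivalently}\qquad c\,h_{t+1}^p\le\kappa R^3.
\end{equation}
If $R=r$, then \eqref{eq:desc} gives $h_{t+1}-h_t\le-\kappa R^3\le-ch_{t+1}^p$, which is \eqref{eq:L}. If $R=\rho_t$, then \eqref{eq:gap} gives $h_{t+1}\le Z_t$ and \eqref{eq:desc} gives $h_{t+1}-h_t\le\kappa\rho_t^3=cZ_t^p$, which is \eqref{eq:S}.
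\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
We suppose that $u_T>\epsilon$ and show that $T=\mathcal{O}(N(\epsilon))$. By backward induction, every $u_t$ exceeds $\epsilon$, so the reversed sequence $v_k:=u_{T-k}$ satisfies
\[
v_0>\epsilon,\qquad v_{k+1}\ge v_k+cv_k^p,\qquad v_T=u_0.
\]
In an interval $[s,2s)$ its increments are at least $cs^p$, so it has at most $1+s^{1-p}/c$ terms there. The number of terms that are at least $s$ is therefore at most
\[
Q(s):=\sum_{j\ge0:\ 2^js\le u_0}\bigl(1+(2^js)^{1-p}/c\bigr).
\]
For $p\ge1$ this gives $T<Q(\epsilon)=\mathcal{O}(N(\epsilon))$. For $p<1$, put $w:=c^{1/(1-p)}$. Then $v_{k+1}/w\ge(v_k/w)^p$, and so $v_k/w\ge(\epsilon/w)^{p^k}$. This is at least $1/2$ once $p^k\log(w/\epsilon)\le\log2$. Thus $T\le\mathcal{O}(\log\log(1/\epsilon))+Q(w/2)$, and $Q(w/2)$ does not depend on $\epsilon$.
\end{proof}

\subsection{Proofs of Section \ref{sec:exp}}

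\begin{lemma}\label{lem:mom}
Under Assumption \ref{as:mom} with $q\in[2,3]$,
\[
\E a_t^2\le\sigma_1^2/n_1,\qquad(\E b_t^q)^{2/q}\le e^2(2+\log d)\,\sigma_2^2/n_2.
\]
\end{lemma}

\begin{proof}
Condition on the past. The first bound is additivity of variance. For the second, let $\|\cdot\|_k$ be the Schatten $k$-norm. By \cite[Proposition 4.3 and (4.5)]{huang}, independent centered random matrices satisfy
\[
\Bigl(\E\Bigl\|\sum_i\Xv_i\Bigr\|_k^q\Bigr)^{2/q}\le(k-1)\sum_i\bigl(\E\|\Xv_i\|_k^q\bigr)^{2/q}\qquad(2\le q\le k).
\]
Take $k=3+\log d$, for which $\|\Xv\|\le\|\Xv\|_k\le e\|\Xv\|$ on $d\times d$ matrices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:const}]
Let $h:=F-F^*$ and suppose that $h(\zv)>0$. As $\alpha<3/2$, we can fix $\theta$ with $1-1/\alpha<\theta<1/3$. By \eqref{eq:t2}, $h$ grows at most cubically. Hence, for each $\lambda>0$, the function $h(\xv)^\theta-\lambda\|\xv-\zv\|$ attains its maximum at some $\yv$. Maximality gives $h(\yv)\ge h(\zv)>0$, and also $h(\xv)^\theta-h(\yv)^\theta\le\lambda\|\xv-\yv\|$ for all $\xv$. The gradient of $h^\theta$ at $\yv$ thus has norm at most $\lambda$, and Assumption \ref{as:gd} yields
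\[
\lambda\ge\theta h(\yv)^{\theta-1}\|\nabla F(\yv)\|\ge\theta\tau_F^{-1/\alpha}h(\yv)^{\theta-1+1/\alpha}\ge\theta\tau_F^{-1/\alpha}h(\zv)^{\theta-1+1/\alpha}.
\]
This fails for small $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
By Lemma \ref{lem:const} we may assume that $\alpha=3/2$, so $p=1$ and $q=3$. Both cases of Lemma \ref{lem:step} imply
\[
h_{t+1}\le\frac{h_t}{1+c}+Z_t.
\]
By \eqref{eq:Z} and Lemma \ref{lem:mom}, $\E Z_t\lesssim(\E a_t^2)^{3/4}+\E b_t^3\lesssim K^{-3/4}\epsilon$. For large $K$ we thus have $\E Z_t\le c\epsilon/(2+2c)$. Summing the geometric series gives $\E h_T\le(1+c)^{-T}h_0+\epsilon/2$, which is at most $\epsilon$ for $T\ge K_0\log(1/\epsilon)$.
\end{proof}

\subsection{Proofs of Section \ref{sec:hp}}

We use the matrix Bernstein inequality \cite[Theorem 6.2]{tropp}. It states that the mean $\bar\Xv$ of $n$ independent copies of a $D\times D$ $B$-Bernstein matrix $\Xv$ satisfies
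\[
\mathbb P\bigl(\lambda_{\max}(\bar\Xv)\ge s\bigr)\le D\exp\Bigl(-\frac{ns^2}{2(\|\E\Xv^2\|+Bs)}\Bigr)\qquad(s>0).
\]
It also applies to $-\Xv$ with $2B$ in place of $B$.\footnote{Even powers are unchanged. For odd $k\ge3$, the scalar inequality $|x|^k\le\frac12\bigl(kBx^{k-1}+x^{k+1}/(kB)\bigr)$ gives $\E(-\Xv)^k\preceq\frac{2k+1}{2k}\cdot\frac{k!}2B^{k-2}\E\Xv^2\preceq\frac{k!}2(2B)^{k-2}\E\Xv^2$.} Consequently, if $D\le2d$ and $\E\|\Xv\|^2\le\sigma^2$, then
\begin{equation}\label{eq:bern}
n\ge\Bigl(\frac{2\sigma^2}{s^2}+\frac{4B}s\Bigr)\log\frac{8dT}\delta\quad\Longrightarrow\quad\mathbb P(\|\bar\Xv\|\ge s)\le\frac\delta{2T}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:hp}]
Conditionally on the past, apply \eqref{eq:bern} to $a_t$ with $s=\frac\kappa2(\epsilon/A)^{1/\alpha}$ and to $b_t$ with $s=\kappa(\epsilon/A)^{1/(2\alpha)}$. The batch sizes allow this when $K$ is large. By a union bound, with probability at least $1-\delta$ we have $Z_t\le\epsilon$ for all $t<T$. On this event, Lemma \ref{lem:step} says that $u_t=h_t$ satisfies the hypothesis of Lemma \ref{lem:seq}. Hence $h_T\le\epsilon$.
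\end{proof}

\subsection{Proofs of Section \ref{sec:weak}}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Redefine $h_t:=(F(\xv_t)-F^*-\epsilon')_+$. Lemma \ref{lem:step} remains true. Indeed, \eqref{eq:S} is trivial if $h_{t+1}=0$. Otherwise $h_{t+1}\le\tau_F\|\nabla F(\xv_{t+1})\|^\alpha$ and $h_{t+1}-h_t\le F(\xv_{t+1})-F(\xv_t)$, and its proof uses nothing else about $h_t$ and $h_{t+1}$.

With $W_t:=\min\{Z_t,cZ_t^p\}$, each of \eqref{eq:L} and \eqref{eq:S} implies
\begin{equation}\label{eq:merge}
h_{t+1}+c\,(h_{t+1}-Z_t)_+^p\le h_t+W_t.
\end{equation}
According to which term attains the maximum in \eqref{eq:Z}, either $W_t\lesssim a_t^{3/2}$ or $W_t\lesssim\min\{b_t^{2\alpha},b_t^3\}\le b_t^q$. By Lemma \ref{lem:mom}, $\E a_t^2\le\epsilon^{2/\alpha}/K$ and $(\E b_t^q)^{2/q}\lesssim\epsilon^{3/(\alpha q)}/K$. Since $2\alpha\le q\le3$ and $\epsilon\le1$, it follows that
\[
\E Z_t\lesssim\E a_t^\alpha+\E b_t^{2\alpha}\lesssim K^{-1/2}\epsilon,\qquad
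\E W_t\lesssim\E a_t^{3/2}+\E b_t^q\lesssim K^{-1/2}\epsilon^p.
\]
Choose $K$ so that $\E Z_t\le\epsilon/2$ and $\E W_t\le c\epsilon^p/6$. By \eqref{eq:merge}, the numbers $u_t:=\E h_t$ are finite. As $p\ge1$, the map $u\mapsto u_+^p$ is convex, and Jensen's inequality gives
\[
u_{t+1}+c\,(u_{t+1}-\epsilon/2)_+^p\le u_t+c\epsilon^p/6.
\]
If $u_{t+1}>\epsilon$, then $(u_{t+1}-\epsilon/2)^p\ge2^{-p}u_{t+1}^p\ge u_{t+1}^p/3$ because $p\le3/2$. In that case $u_{t+1}+\frac c6u_{t+1}^p\le u_t$. Lemma \ref{lem:seq}, with $c/6$ in place of $c$, now gives $u_T\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Put $\lambda:=\sqrt{T/n_2}=\Theta(\epsilon^{1/4})$ and $m:=\lfloor\lambda^{-3/2}\rfloor=\Theta(\epsilon^{-3/8})$. For small $\epsilon$ we have $\lambda\le1$ and $m\le T$. Fix a smooth function $\psi:\R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Let $x_0=0$ and
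\[
F(x):=\lambda^3\psi(x/\lambda)e^{-|x|},\qquad f(x,\xi):=F(x)+\tfrac M4\,n_2\lambda\,\xi\,x^2\bigl(1-\psi(x/\lambda)\bigr),
\]
where $\xi$ takes each of the values $\pm1$ with probability $1/(2n_2T)$ and is $0$ otherwise. Then $F^*=F(0)=0$, and $|F'''|\le L_2$ with $L_2$ depending only on $\psi$. Fix any $M>2L_2/3$. Since $\E(n_2\lambda\xi)^2=1$, Assumption \ref{as:mom} holds with $q=2$ and constants depending only on $M$ and $\psi$.

If $x_t=0$, then $g_t=0$ and $H_t=M\lambda k/2$, where the integer $k$ is the sum of the Hessian batch. The step is $0$ if $k\ge0$ and has length $\lambda|k|$ otherwise. If $|x_t|\ge\lambda$, the estimates are exact and $F=|F'|=F''\in(0,\lambda^3]$ at $x_t$. The equation $(H_t+\frac M2|\Delta_t|)\Delta_t=-g_t$ then shows that the step points away from $0$ and has length at most $\sqrt{2\lambda^3/M}$. All iterates therefore lie in $\{0\}\cup\{|x|\ge\lambda\}$, where $F=|F'|$, so Assumption \ref{as:weak} holds.

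For $t<T$, let $\mathcal E_t$ be the event that the Hessian batches $0,\dots,t$ contain exactly one nonzero sample, and that this sample equals $-1$ and belongs to batch $t$. These events are disjoint, and
\[
\mathbb P(\mathcal E_t)\ge\frac1{2T}\Bigl(1-\frac1{n_2T}\Bigr)^{n_2T-1}\ge\frac1{2eT}.
\]
On $\mathcal E_t$ with $t\ge T-m$, we have $|x_{t+1}|=\lambda$ and hence $\lambda\le|x_T|\le1+\sqrt{2/M}$. It follows that
\[
\E F(x_T)\ge\frac m{2eT}\,\lambda^3e^{-1-\sqrt{2/M}}=\Omega(\epsilon^{7/8}).\qedhere
\]
\end{proof}

\end{document}
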